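# Parallel Approximation Schemes for Satisfiable Instances of Tractable Finite-Domain CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many constraint satisfaction problems that can be solved in polynomial time are P-complete. We prove that, over a finite domain, this obstacle to parallelism disappears once a small fraction of the constraints may be violated. Let Γ be any finite language over a finite domain that has a weak near-unanimity polymorphism, that is, any language on the tractable side of the CSP dichotomy. We give a deterministic algorithm that, on a satisfiable weighted instance of size $N$, satisfies a $1-\epsilon$ fraction of the weight in parallel time $\epsilon^{-1}\,\mathrm{polylog}\,N$ with polynomially many processors. For every other finite-domain language, the task is known to be NP-hard for some $\epsilon>0$. The proof combines a recent theorem of Zhuk on palette polymorphisms with the Graham–Rothschild theorem.

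We also show that the finiteness of the domain is essential. Satisfiability of set constraints of the forms $X\cap Y\subseteq Z$ and $X\not\subseteq Y$ is in P, but satisfying a suitable constant fraction of a satisfiable system is P-hard. In terms of proof checking, P has NC verifiers with perfect completeness, constant soundness and tractable tests when the proof symbols are sets, and has none over a fixed finite alphabet unless P = NC.

## 1 Introduction

The sequential complexity of constraint satisfaction over a finite domain is completely classified. For a finite set Γ of relations, CSP(Γ) is in P if Γ has a weak near-unanimity polymorphism, and is NP-complete otherwise [Bul17, Zhu20]. We call the languages of the first kind *tractable*. The algorithms for them combine constraint propagation with some form of Gaussian elimination. Propagation is P-complete [Kas90], and so is CSP(Γ) for Horn satisfiability and for every tractable language that can simulate it [LT09]. Exact NC algorithms therefore cannot be expected in general.

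Trevisan [Tre98] showed that several approximation algorithms can be parallelized with almost no loss, by turning their relaxations into positive linear programs [LN93]. He ended by asking whether NC algorithms are subject to stronger non-approximability results than polynomial-time algorithms. He suggested approaching the question through probabilistic proof systems for P that are more efficient than those for NP.

Without perfect completeness there now seems to be little room for such a separation. Under the Unique Games Conjecture, of which a proof was recently announced [Ope26], the best sequential algorithm rounds a semidefinite program that only has to be solved to constant accuracy [Rag08]. Satisfiable instances of tractable languages are different. There a sequential algorithm achieves ratio 1, on problems whose exact version is often P-complete. A proof system for P whose tests come from a tractable language would show that NC algorithms cannot come close to this ratio, and it would have no counterpart for NP unless P = NP. We determine whether such systems exist.

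**The approximation scheme.** Our main result (Theorem 12) applies to every tractable finite-domain language. Given a weighted instance of size $N$ and $\epsilon>0$, our algorithm either correctly reports that the instance is unsatisfiable, or finds an assignment that satisfies a $1-\epsilon$ fraction of the weight. It is deterministic and runs in time $O(\epsilon^{-1}\log^c N)$ on $O(N^c)$ processors. Here $c$ is an absolute constant, and the hidden factors depend on the language.

Together with the hardness result of Jonsson, Krokhin and Kuivinen [JKK09], this gives a dichotomy. Unless P = NP, the satisfiable instances of a finite-domain language have a polynomial-time approximation scheme exactly when they have an NC approximation scheme.

**Rounding by first occurrences.** A single run of propagation is easy to cut short. Within $O(1/\epsilon)$ rounds there is a round that disturbs only an ε fraction of the weight, and we can give up on the disturbed constraints. General tractable languages need more than one run. Zhuk's universal algorithm [Zhu26] tries every value of every variable, and for each of them runs propagation followed by a linear-algebraic test. Different runs would have to be cut at different constraints, and we cannot give up on all of them.

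We remove the inner runs altogether. Using Ramsey theory, we show that the outcomes of such tests can be rounded by a fixed finite table that looks only at the *order in which the different outcomes first occur* at a variable. It then suffices to perform each test inside one strongly connected component of an implication graph, and to list the components in topological order. What remains is graph reachability and a computation in permutation groups, both of which are in NC.

**Proof checking for P.** The scheme implies that a language is in NC if it has an NC verifier with perfect completeness, constant soundness, and tests from a tractable finite-domain language (Corollary 15).

The situation changes when variables range over sets. For the constraints $X\cap Y\subseteq Z$ and $X\not\subseteq Y$, satisfiability is in P, and we prove that a constant-gap version is P-complete (Theorem 16). For this problem, sequential algorithms achieve ratio 1 on satisfiable instances, while NC algorithms are bounded away from 1 unless P = NC. This is a separation of the kind Trevisan asked for, although the symbols of the proof are polynomially long.

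**Related results.** For languages of bounded width, Barto and Kozik [BK16] round a semidefinite relaxation in a way that tolerates small errors. This is the natural route to a parallel scheme for those languages. No such robust algorithm exists for any other finite-domain language unless P = NP [Hås01, DK13]. We know of no earlier parallel scheme covering the tractable languages that combine Horn constraints with linear equations.

Our one deep input from the algebraic theory is Theorem 2, from Zhuk's December 2026 preprint [Zhu26]. The groups of words that we use come from the same work, where they are credited to a collaboration with Barto and Kompatscher. Bodirsky [Bod26] implemented the corresponding test with permutation groups. Zhuk [Zhu25] had already applied Ramsey theory, namely the Hales–Jewett theorem, to singleton algorithms.

Implication graphs on subsets of the domains come from the theory of bounded width [BK14, Bra22], and generalize the graph used for 2SAT [APT79]. Testing only the part of an instance that is tied to one event resembles the irreducibility check of [Zhu20]. Stopping at a light round is in the spirit of threshold rounding for Horn formulas [Zwi98].

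The polynomial-time algorithm for our set constraints is known; see [BHK11]. Our hardness proof uses von Neumann's idea of restoring bundles of wires [vN56], and the idea of computing on coded inputs [Spi96]. See [ABG+26] for a recent link between fault tolerance and PCPs.

### Organization of the paper

Section 2 states the results that we use. Section 3 constructs the rounding table. Section 4 defines a consistency condition under which an instance can be solved exactly in NC, and Section 5 derives the approximation scheme. Section 6 deals with proof checking, and Section 7 lists open questions.

## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$, and $\pi_i$ for the projection of a tuple onto its $i$-th entry. All algorithms are deterministic, and $N$ is the size of the input.

**Definition 1 (Constraint satisfaction)** *A* language *Γ is a finite set of relations on a domain $A$. An* instance *is a list of constraints $R(x_1,\dots,x_r)$ with $R\in\Gamma$, having non-negative rational weights of total $W>0$. The* value *of an assignment is the fraction of the weight that it satisfies. The problem* Gap(Γ, $s$) *is to distinguish satisfiable instances from instances where every assignment has value at most $s$.*

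A *polymorphism* of Γ is an operation on $A$ that, applied coordinatewise, preserves every relation of Γ. A *weak near-unanimity* (WNU) operation has arity at least two and satisfies
$$w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y).$$
A finite-domain language is *tractable* if it has a WNU polymorphism.

Restricting a language to its core preserves satisfiability, and a constraint satisfied in the core is satisfied in the original language. The core of a tractable language has an idempotent WNU polymorphism (see [Zhu20]). One-element domains and empty relations are trivial to handle. So, for the approximation scheme, we fix a language Γ with no empty relation and with an idempotent WNU polymorphism, on a domain of size $d\ge2$. We put
$$M=\prod_{p\le d,\ p\text{ prime}}p,\qquad k=\lfloor d/2\rfloor .$$

An *occurrence* of a word $u$ in a word $U$ is an increasing sequence of positions of $U$, not necessarily consecutive, that spells $u$. A tuple $(U_1,\dots,U_m)$ of words of length $L$ is a *palette tuple* if, for each letter $a$ appearing in it, some $U_j$ equals $a^L$.

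**Theorem 2 ([Zhu26, Corollary 5.32], as stated in [Bod26, Theorem 3.2])** *For all $m\ge1$ and all $L>1$ with $L\equiv1\pmod M$, the language Γ has a polymorphism $f$ of arity $mL$ with the following property. Let $(U_1,\dots,U_m)$ and $(U'_1,\dots,U'_m)$ be palette tuples of words in $A^L$. Suppose that, for every $j$, the words $U_j$ and $U'_j$ have the same set of letters, and have the same number of occurrences modulo $M$ of each word of length at most $k$. Then $f(U_1,\dots,U_m)=f(U'_1,\dots,U'_m)$.*

A surjection $\rho:[m]\to[t]$ is *rigid* if $\min\rho^{-1}(1)<\dots<\min\rho^{-1}(t)$. Compositions of rigid surjections are rigid. The next statement is the Graham–Rothschild theorem for partitions, applied once for each $t$.

**Theorem 3 ([GR71])** *For all $\ell$ and $n$ there is an $m$ with the following property. Color the rigid surjections $[m]\to[t]$, for all $t\le\ell$, with $n$ colors. Then there is a rigid surjection $\varphi:[m]\to[\ell]$ such that, for rigid surjections $\rho:[\ell]\to[t]$, the color of $\rho\circ\varphi$ depends only on $t$.*

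**Theorem 4 ([BLS87])** *Given generators of a permutation group and a set of points, generators of the subgroup that fixes each of these points can be computed in NC.*

## 3 On Rounding by First Occurrences

In this section we replace the polymorphisms of Theorem 2, whose arity is unbounded, by one finite table.

Let $Q=M^k$. Call two words over a finite set $B$ *equivalent* if their lengths agree modulo $Q$ and they have the same number of occurrences modulo $M$ of each word of length at most $k$. We write $[U]$ for the class of $U$, and $G(B)$ for the set of classes.

The occurrence counts of $a_1\cdots a_n$ are the coefficients of $(1+a_1)\cdots(1+a_n)$, computed over $\mathbb Z_M$ in non-commuting indeterminates and truncated above degree $k$. Hence equivalence is compatible with concatenation, and with applying a map to every letter. Since $M$ divides $\binom Qj$ for $1\le j\le k$, the word $a^Q$ is equivalent to the empty word.

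It follows that $G(B)$ is a finite group under concatenation. Every map $\pi:B\to B'$ induces a homomorphism $G(B)\to G(B')$, also denoted π, that preserves length modulo $Q$. We call an element of $G(B)$ *affine* if its length is 1 modulo $Q$. The only affine element of $G(\{a\})$ is $[a]$.

**Definition 5 (Profiles)** *A* profile *over a finite set $D$ is a pair $(B,g)$, where $\emptyset\ne B\subseteq D$ and $g\in G(B)$ is affine. A map π on $D$ sends it to $(\pi(B),\pi(g))$. A non-empty finite sequence of profiles is a* palette sequence *if, whenever it contains $(B,g)$, it also contains $(\{a\},[a])$ for every $a\in B$. For a sequence $\mathbf s$, we let $\mathrm{red}(\mathbf s)$ be the subsequence that keeps only the first occurrence of each entry.*

The image of a palette sequence under a map is again a palette sequence.

**Theorem 6 (Rounding table)** *There is a function $F$, from the repetition-free palette sequences over $A$ to $A$, with the following property. For every $r$-ary $R\in\Gamma$ and every palette sequence $\mathbf s$ over the set $R$,*
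$$\big(F(\mathrm{red}(\pi_1\mathbf s)),\dots,F(\mathrm{red}(\pi_r\mathbf s))\big)\in R .$$

PROOF: Say that a word $U$ *realizes* $(B,g)$ if its set of letters is $B$ and $[U]=g$. Appending $a^Q$ does not change the class of a word. So there is an $L>1$, with $L\equiv1\pmod Q$, such that every profile over $A$ or over a relation of Γ is realized by a word of length exactly $L$.

Let $\ell$ be an upper bound on the number of profiles over each of these sets. Let $n$ be the number of partial functions from the repetition-free palette sequences over $A$ to $A$. Take $m$ from Theorem 3, and then $f$ from Theorem 2.

For a palette sequence $\mathbf s$ of length $m$ over $A$, realize its entries by words $U_1,\dots,U_m\in A^L$ and put $H(\mathbf s)=f(U_1,\dots,U_m)$. These words form a palette tuple, so by Theorem 2 the value does not depend on their choice.

If $\mathbf s$ is a palette sequence of length $m$ over $R$, then
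$$(H(\pi_1\mathbf s),\dots,H(\pi_r\mathbf s))\in R. \tag{1}$$
Indeed, realize the entries of $\mathbf s$ by words in $R^L$ and apply $f$ to the resulting $mL$ tuples. The outcome is in $R$. Its $i$-th entry is $H(\pi_i\mathbf s)$, because the projected words realize the entries of $\pi_i\mathbf s$.

Now view a sequence of length $t$ as a function on $[t]$. Color each rigid surjection $\rho:[m]\to[t]$, $t\le\ell$, by the function $\mathbf u\mapsto H(\mathbf u\circ\rho)$ on repetition-free palette sequences $\mathbf u$ of length $t$ over $A$. Let $\varphi:[m]\to[\ell]$ be given by Theorem 3.

Every palette sequence $\mathbf s$ of length $\ell$ over $A$ factors as $\mathbf s=\mathrm{red}(\mathbf s)\circ\rho$ with ρ a rigid surjection. Therefore $H(\mathbf s\circ\varphi)$ depends only on $\mathrm{red}(\mathbf s)$. We define
$$F(\mathrm{red}(\mathbf s))=H(\mathbf s\circ\varphi).$$
This defines $F$ everywhere, since any repetition-free sequence can be padded to length $\ell$ by repeating its last entry.

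Finally, let $\mathbf s$ be any palette sequence over $R$, and let $\mathbf s'$ be $\mathrm{red}(\mathbf s)$ padded in this way to length $\ell$. Then $\mathrm{red}(\pi_i\mathbf s)=\mathrm{red}(\pi_i\mathbf s')$, and so $F(\mathrm{red}(\pi_i\mathbf s))=H(\pi_i(\mathbf s'\circ\varphi))$ for every $i$. The theorem follows from (1) applied to $\mathbf s'\circ\varphi$. □

The table $F$ is finite and depends only on Γ. It can be found by exhaustive search, because its defining property only has to be checked for repetition-free $\mathbf s$.

## 4 On Instances that Can Be Solved Exactly in NC

Fix an instance. Its *nodes* are its variables and its constraints. We put $D_x=A$ for a variable $x$, and $D_C=R$ for a constraint $C=R(x_1,\dots,x_r)$. For each $i\in[r]$ there is an *edge* $e$ from $C$ to $x_i$, which carries the map $\pi_e=\pi_i$. A repeated variable gives parallel edges. A solution σ assigns an element $\sigma(v)\in D_v$ to each node, with $\pi_e(\sigma(C))=\sigma(x)$ for every edge $e$ from $C$ to $x$.

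**Definition 7 (States)** *A* state *consists of a set $S_v\subseteq D_v$ for each node $v$, and a subgroup $\Lambda(v,B)\le G(B)$ for each node $v$ and each non-empty $B\subseteq D_v$. In the* initial *state, $S_v=D_v$ and $\Lambda(v,B)=G(B)$.*

An *event* is a pair $(v,B)$ with $\emptyset\ne B\subseteq S_v$. It stands for the statement $\sigma(v)\in B$. The *implication graph* has the events as vertices. Each edge $e$ from $C$ to $x$ contributes the following arcs, whenever their heads are events:
$$\begin{aligned}
&\text{down arcs:}&& (C,B)\to(x,\pi_e(B)),\\
&\text{up arcs:}&& (x,B)\to(C,\,S_C\cap\pi_e^{-1}(B)).
\end{aligned}$$
By a *component* we mean a strongly connected component of this graph.

The *system* of a component $K$ has an unknown $g_\alpha\in\Lambda(\alpha)$ for each $\alpha\in K$. For each down arc $\alpha\to\beta$ with $\alpha\in K$, contributed by an edge $e$, it requires
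$$\pi_e(g_\alpha)=g_\beta\ \text{ if }\beta\in K,\qquad\quad \pi_e(g_\alpha)\in\Lambda(\beta)\ \text{ if }\beta\notin K .$$
Its solutions form a subgroup of $\prod_{\alpha\in K}\Lambda(\alpha)$.

**Definition 8 (Rounds)** *A* round *applies the following rules simultaneously. All of them read the state as it was when the round began.*

1. *For each edge $e$ from $C$ to $x$, remove from $S_C$ the tuples that $\pi_e$ maps outside $S_x$, and remove from $S_x$ the elements outside $\pi_e(S_C)$.*
2. *If $(v,B)$ and $(v,B')$ lie in the same component, remove their symmetric difference $B\triangle B'$ from $S_v$.*
3. *For each event α, replace $\Lambda(\alpha)$ by the group of values that $g_\alpha$ takes in the solutions of the system of its component.*
4. *If $(v,B)$ is an event and $\Lambda(v,B)$ has no affine element, remove $B$ from $S_v$.*

*A state is* stable *if every $S_v$ is non-empty and a round changes nothing.*

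**Lemma 9** *Let σ be a solution. After any number of rounds from the initial state, $\sigma(v)\in S_v$ for every node $v$.*

PROOF: We prove by induction both this statement and the following one: if $\sigma(v)\in B\subseteq D_v$, then $[\sigma(v)]\in\Lambda(v,B)$. Both hold initially.

Say that an event $(v,B)$ *holds* if $\sigma(v)\in B$. If the tail of an arc holds, so does its head. Hence, in a component, either all events hold or none does. So Rule 2 does not remove $\sigma(v)$, and clearly neither does Rule 1.

If the events of $K$ hold, then so do the heads of the arcs leaving $K$. Setting $g_{(v,B)}=[\sigma(v)]$ then solves the system of $K$, so Rule 3 preserves the second statement. Finally, $[\sigma(v)]$ is affine, so Rule 4 applies only to events that do not hold. □

**Lemma 10** *A round can be performed in NC. Moreover, for every event α and every $g$ in the new group $\Lambda(\alpha)$, a solution with $g_\alpha=g$ of the system of its component can be found in NC.*

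PROOF: There are $O(N)$ events and arcs, and all the groups $G(B)$ have constant size. The components are found by transitive closure. Rules 1, 2 and 4 are then immediate.

Consider a component $K$ and the group $\mathcal G=\prod_{\alpha\in K}\Lambda(\alpha)$. Each condition of the system says that the projection onto one or two factors lies in some subgroup $J$ of the product of those factors. Let $\mathcal G$ act by left multiplication on each of its factors, and on the left cosets of each such $J$. This is a faithful action on $O(N)$ points, and $\mathcal G$ has $O(N)$ obvious generators. The solutions are exactly the elements that fix all the trivial cosets $J$. Theorem 4 gives generators for the group of solutions.

For each α in parallel, keep one generator for each value that occurs as an α-coordinate of a generator. The α-coordinates of these constantly many solutions generate the new group $\Lambda(\alpha)$. Each element of that group is a product of constantly many of them, and the same product of solutions is the required solution. □

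**Theorem 11 (Rounding a stable state)** *Given an instance and a stable state, a solution of the instance can be found in NC.*

PROOF: We first describe the components of a stable state.

**Claim 1** *Let $K$ be a component.*

(a) *$K$ contains at most one event of each node.*

(b) *Suppose that $(x,B')\in K$ and that $e$ is an edge from $C$ to $x$. Let $B=S_C\cap\pi_e^{-1}(B')$. Then $(C,B)\in K$ and $\pi_e(B)=B'$.*

(c) *If one coordinate of a solution of the system of $K$ is affine, then all its coordinates are.*

PROOF: [Of Claim 1] Part (a) follows from Rule 2. By Rule 1 we have $\pi_e(S_C)=S_x$. So in part (b) we have $\pi_e(B)=B'$, and the two events are joined by arcs in both directions. In particular, every up arc is the reverse of a down arc. Hence, if we ignore directions, $K$ is connected by down arcs that have both ends in $K$. The equations of these arcs preserve length modulo $Q$, which gives part (c). □

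Order the components so that every arc between different components points to an *earlier* component. To do this in NC, sort the components by the number of events that they can reach.

For each component $K$, each $\alpha\in K$ and each affine $g\in\Lambda(\alpha)$, use Lemma 10 to choose a solution of the system of $K$ whose α-coordinate is $g$. Such a solution exists because Rule 3 changes nothing. List all the chosen solutions as $\gamma^1,\gamma^2,\dots$, following the order of the components. Let $K^j$ be the component to which $\gamma^j$ belongs.

For each node $v$ we form a sequence $\mathbf s_v$. If $K^j$ contains an event $(v,B)$, then *step $j$* contributes the entry $(B,\gamma^j_{(v,B)})$. Otherwise step $j$ contributes nothing. By Claim 1(a) and (c), this is a well-defined sequence of profiles over $D_v$.

Every entry has $B\subseteq S_v$. For each $a\in S_v$, Rule 4 shows that $\Lambda(v,\{a\})$ has an affine element, which must be $[a]$. So $(\{a\},[a])$ occurs in $\mathbf s_v$. Thus $\mathbf s_v$ is a palette sequence.

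**Claim 2** *For every edge $e$ from $C$ to $x$, we have $\mathrm{red}(\pi_e\mathbf s_C)=\mathrm{red}(\mathbf s_x)$.*

PROOF: [Of Claim 2] Suppose first that step $j$ contributes to $\mathbf s_x$. By Claim 1(b) it also contributes to $\mathbf s_C$. By the equation of the corresponding down arc, $\pi_e$ maps its entry in $\mathbf s_C$ to its entry in $\mathbf s_x$.

Suppose instead that step $j$ contributes an entry $(B,g)$ to $\mathbf s_C$ and nothing to $\mathbf s_x$. By Rule 1, $\beta=(x,\pi_e(B))$ is an event. It is the head of a down arc leaving $K^j$, so its component comes earlier. The system of $K^j$ requires $\pi_e(g)\in\Lambda(\beta)$, and $\pi_e(g)$ is affine. Hence some step $j'<j$ contributes the entry $(\pi_e(B),\pi_e(g))$ to $\mathbf s_x$.

So $\pi_e\mathbf s_C$ is obtained from $\mathbf s_x$ by inserting entries that have already occurred earlier. Such insertions do not change the first occurrences. □

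Assign to each variable $x$ the value $F(\mathrm{red}(\mathbf s_x))$. By Claim 2, and by Theorem 6 applied to $\mathbf s_C$, this assignment satisfies every constraint $C$. The sequences have length $O(N)$, and their entries come from a set of constant size, so the assignment can be computed in NC. □

## 5 The Approximation Scheme

Reaching a stable state can take linearly many rounds. We now show that a subinstance of almost full weight becomes stable much sooner.

**Theorem 12 (Approximation for tractable languages)** *There is an absolute constant $c$ such that every tractable finite-domain language Γ admits the following algorithm. Given a weighted instance and a rational $\epsilon\in(0,1)$, it either correctly reports that the instance is unsatisfiable, or returns an assignment of value at least $1-\epsilon$. It runs in time $O(\epsilon^{-1}\log^cN)$ on $O(N^c)$ processors, where the hidden factors depend only on Γ.*

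PROOF: We may assume that Γ is as in Section 2. Start from the initial state and perform rounds.

Say that a round *touches* a node $v$ if it changes $S_v$ or some $\Lambda(v,B)$. Say that it *disturbs* a constraint if it touches that constraint or one of its variables. A round is *light* if the constraints that it disturbs have total weight at most $\epsilon W$.

If some $S_v$ becomes empty, we report that the instance is unsatisfiable. This is correct by Lemma 9. Otherwise we stop at the first light round.

The sets and groups of a state only shrink, and they have constant size. So each constraint is disturbed in at most $c_\Gamma$ rounds, for some constant $c_\Gamma$. Summed over all rounds, the disturbed weight is at most $c_\Gamma W$. Hence we stop within $\lceil c_\Gamma/\epsilon\rceil$ rounds.

Let $I'$ consist of the constraints that the light round does not disturb, together with their variables. No node of $I'$ is touched in that round.

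**Claim 3** *The state at the beginning of the light round, restricted to $I'$, is stable for $I'$.*

PROOF: [Of Claim 3] The sets $S_v$ are non-empty. Rules 1 and 4 change nothing in $I'$, since they changed nothing at these nodes in the whole instance.

The implication graph of $I'$ is a subgraph of the implication graph of the whole instance. So each component $K'$ of $I'$ lies inside a component $K$ of the whole instance. It follows that Rule 2 changes nothing in $I'$.

For Rule 3, let $\alpha\in K'$ and $g\in\Lambda(\alpha)$. The node of α is not touched, so the system of $K$ has a solution γ with $\gamma_\alpha=g$. We check that the restriction of γ to $K'$ solves the system of $K'$. Let $\beta\to\beta'$ be a down arc of $I'$ with $\beta\in K'$, contributed by an edge $e$.

- If $\beta'\in K'$, the required equation is part of the system of $K$.
- If $\beta'\in K\setminus K'$, then $\pi_e(\gamma_\beta)=\gamma_{\beta'}\in\Lambda(\beta')$.
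- If $\beta'\notin K$, the system of $K$ itself requires $\pi_e(\gamma_\beta)\in\Lambda(\beta')$.

So $g$ is kept. □

By Theorem 11 we can find a solution of $I'$ in NC. We extend it arbitrarily to the other variables. It violates only disturbed constraints, so its value is at least $1-\epsilon$.

The bounds on time and processors follow from Lemma 10 and Theorem 11. The exponent is absolute because the only non-elementary subroutines, transitive closure and Theorem 4, are applied to objects with $O(N)$ vertices or points. □

**Corollary 13 (Dichotomy for approximation schemes)** *Assume* P ≠ NP, *and let Γ be a finite-domain language. The following are equivalent.*

1. CSP(Γ) *is in* P.
2. *For every $\epsilon>0$, a polynomial-time algorithm achieves value $1-\epsilon$ on satisfiable instances.*
3. *For every $\epsilon>0$, an* NC *algorithm achieves value $1-\epsilon$ on satisfiable instances.*

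PROOF: If Γ has a WNU polymorphism, all three statements hold, by [Bul17, Zhu20] and Theorem 12. If it has none, then Gap(Γ, $s$) is NP-hard for some $s<1$. This is the main result of [JKK09], whose algebraic hypothesis is equivalent to the absence of a WNU polymorphism by [MM08]. All three statements then fail. □

**Remark 14** *With unit weights and $\epsilon<1/N$, the algorithm of Theorem 12 decides satisfiability. Horn satisfiability with three literals per clause is P-complete. So the factor $1/\epsilon$ cannot be replaced by a polynomial in $\log(1/\epsilon)$ unless* P = NC.

## 6 Proof Checking for P

We identify a verifier with the weighted instance that lists its tests. A *Γ-verifier* for a language $\mathcal L$, with soundness $s$, is an NC algorithm that maps each input $x$ to a weighted instance over Γ. The instance must be satisfiable if $x\in\mathcal L$, and all its assignments must have value at most $s$ otherwise. A proof is an assignment, and a test is a constraint drawn according to the weights.

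**Corollary 15 (Finite alphabets)** *Let Γ be a tractable finite-domain language. If $\mathcal L$ has a Γ-verifier with soundness $1-1/\mathrm{polylog}|x|$, then $\mathcal L\in$* NC.

PROOF: Run the algorithm of Theorem 12 with ε equal to half of the gap. Accept if and only if it returns an assignment. □

Now let Δ be the language whose domain consists of the sets of natural numbers, and whose relations are
$$X\cap Y\subseteq Z\qquad\text{and}\qquad X\not\subseteq Y .$$

Satisfiability over Δ is in P. Read each inclusion as a Horn clause. For each constraint $X\not\subseteq Y$, compute the variables derivable from $X$. If $Y$ is among them, the instance is unsatisfiable. If this never happens, number the constraints of the second kind, and assign to each variable the set of those from whose left side it is derivable. This is a solution, and it uses a universe of size at most $N$.

**Theorem 16 (A proof system for P)** *There is a constant $s<1$ such that* Gap(Δ, $s$) *is* P*-complete under* NC *reductions. In particular, every language in* P *has a Δ-verifier with soundness $s$.*

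The proof has two parts. We first express a computation by a fixed set of Horn rules that tolerates erasures in its input. We then make many overlapping copies of the derivation, so that no small set of constraints can block all of them.

### 6.1 A program that tolerates erasures

**Lemma 17 (Expander codes [SS96])** *There are constants $\mu,\delta>0$ and $r$ with the following property. For every large $q$, one can construct in NC a list of parity checks on $\mathbb F_2^q$, each involving at most $r$ positions, such that:*

- *the code defined by the checks has dimension at least $\mu q$;*
- *every non-empty set of at most $\delta q$ positions meets some check in exactly one position.*

Here is how to obtain this form from [SS96]. Take the bipartite double cover of a fixed power of a Gabber–Galil expander [GG81], with between $q/2$ and $q$ edges. Use an inner code of rate at least 2/3 whose relative distance $\delta_0$ exceeds the normalized second eigenvalue λ. At each vertex, list all the words of the dual of the inner code as checks. Force the unused positions to zero by checks of size one.

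The distance argument of [SS96] shows the following. If a non-empty set contains less than a $\delta_0(\delta_0-\lambda)$ fraction of the edges, then some vertex meets it in a positive number of edges that is smaller than the inner distance. On so few positions, the dual code takes every pattern.

Fix a P-complete language $\mathcal L$. Given $x$, choose a prime $q=O(|x|)$ that exceeds a suitable constant and satisfies $\lfloor\mu q\rfloor>|x|$. Pad $x$ with $10\cdots0$ to length $\lfloor\mu q\rfloor$. Encode it as a codeword $(c_y)_{y\in\mathbb F_q}$, using a basis of the code computed in NC [Mul87]. The *base facts* are
$$\mathrm{Zero}(0),\quad \mathrm{One}(1),\quad\text{and}\quad \mathrm{Eq}(y,y),\quad \mathrm{Next}(y,y+1),\quad \mathrm{Bit}_{c_y}(y)\quad\text{for all }y\in\mathbb F_q .$$

A *program* is a finite set of Horn rules whose atoms contain only variables, that is, a Datalog program. The variables range over $\mathbb F_q$.

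**Lemma 18** *There is a program Π, independent of $x$, with a nullary predicate* Goal, *such that:*

1. *if $x\in\mathcal L$, then* Goal *cannot be derived from the base facts;*
2. *if $x\notin\mathcal L$, then* Goal *can be derived even after any $\delta q$ of the* Bit *facts are removed.*

*The program derives no new facts about the base predicates.*

PROOF: We first recover the linear order $0,1,\dots,q-1$ from the cyclic relation Next, by the rules
$$\begin{aligned}
\mathrm{Add}(y,z,y')&\leftarrow \mathrm{Zero}(z),\mathrm{Eq}(y,y'),\\
\mathrm{Add}(y,z',u')&\leftarrow \mathrm{Add}(y,z,u),\mathrm{Next}(z,z'),\mathrm{Next}(u,u'),\\
\mathrm{Mult}(y,u)&\leftarrow \mathrm{Zero}(u),\\
\mathrm{Mult}(y,u')&\leftarrow \mathrm{Mult}(y,u),\mathrm{Add}(u,y,u'),\\
\mathrm{Succ}(y,y')&\leftarrow \mathrm{Next}(y,y'),\mathrm{Mult}(y',u),\mathrm{One}(u),\\
\mathrm{Last}(y)&\leftarrow \mathrm{Next}(y,z),\mathrm{Zero}(z).
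\end{aligned}$$
Here $\mathrm{Mult}(y,u)$ says that $u$ is a multiple of $y$. Since $q$ is prime, 1 is a multiple of $y'$ exactly when $y'\ne0$. So Succ is the successor relation of the linear order.

We now use the following theorem [Pap85]; see also [DEGV01]. On finite structures with a successor relation and a first and a last element, every polynomial-time query is defined by a Datalog program that is given the input relations and their complements.

Applied to the bare order, this theorem gives rules defining relations $\mathrm{Check}_j$, for $j\le r$. They list the checks of size $j$, with their positions in every possible order. We add the decoding rules
$$\begin{aligned}
K_b(y)&\leftarrow \mathrm{Bit}_b(y),\\
K_{b_1\oplus\dots\oplus b_{j-1}}(y_j)&\leftarrow \mathrm{Check}_j(y_1,\dots,y_j),K_{b_1}(y_1),\dots,K_{b_{j-1}}(y_{j-1}),
\end{aligned}$$
for all choices of the bits. These rules derive $K_b(y)$ only if $c_y=b$. If at most $\delta q$ Bit facts are missing, they determine every position. Otherwise some check would meet the set of undetermined positions exactly once, and would determine that position.

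After decoding, $K_0$ is the complement of $K_1$. A second application of the theorem gives rules that derive Goal exactly when $K_1$ encodes a string outside $\mathcal L$. □

We modify Π in three ways, none of which changes the facts it derives.

- Using fresh variables and Eq premises, we make the variables inside each atom distinct.
- By adding $\mathrm{Zero}(z)$ with a fresh $z$, we give every rule at least one premise and one variable.
- For every predicate $T$ of arity $j\ge1$, including the base predicates, we add the *refresh rule*
$$T(z'_1,\dots,z'_j)\leftarrow T(z_1,\dots,z_j),\mathrm{Eq}(z_1,z'_1),\dots,\mathrm{Eq}(z_j,z'_j).$$

Let $a$ be the largest arity of a predicate, $b$ the largest number of premises in a rule, and $t\ge2$ the largest number of variables in a rule.

### 6.2 The reduction

PROOF: [Of Theorem 16] Membership in P was shown above. For hardness, let $n=5t+1$ and $V=\mathbb F_q^n$. A *seed* is a non-zero linear map $h:V\to\mathbb F_q$. We apply $h$ to tuples of vectors entry by entry. The *fiber* of $\mathbf y\in\mathbb F_q^j$ is the set $h^{-1}(\mathbf y)\subseteq V^j$.

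The instance has a set variable $\langle h\rangle$ for each seed. It also has a set variable $T(\mathbf v)$ for each predicate $T$ of arity $j$ and each $\mathbf v\in V^j$. A *clause* $Z\leftarrow X_1,\dots,X_i$ stands for the inclusion $X_1\cap\dots\cap X_i\subseteq Z$. We use the following families.

- **Rule families.** For each rule of Π with $j$ variables, one family indexed by $V^j$. It contains all the clauses obtained by substituting vectors for the variables.
- **Difference families.** Two families indexed by $(v,v')\in V^2$:
$$\mathrm{Eq}(v,v')\leftarrow\mathrm{Zero}(v'-v),\qquad \mathrm{Next}(v,v')\leftarrow\mathrm{One}(v'-v).$$
- **Seed families.** Three families, in each of which $h$ ranges over all seeds:
$$\mathrm{Zero}(v)\leftarrow\langle h\rangle\ \ \text{for } h(v)=0,\qquad \mathrm{One}(v)\leftarrow\langle h\rangle\ \ \text{for } h(v)=1,\qquad \mathrm{Bit}_{c_{h(v)}}(v)\leftarrow\langle h\rangle\ \ \text{for } v\in V.$$
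- **The negative family.** The constraints $\langle h\rangle\not\subseteq\mathrm{Goal}$, one for each seed.

The number $\nu$ of families is constant. Each family gets total weight 1, spread uniformly over its members.

Using fresh variables for partial intersections, we write each clause as a chain of at most $b$ constraints of the form $X\cap Y\subseteq Z$. A single premise is written twice. Each constraint in the chain gets the weight of the clause. The total weight is then at most $b\nu$. The instance has size $q^{O(1)}$ and can be constructed in NC.

*Completeness.* Let $x\in\mathcal L$, and take the seeds as the universe. Put $\langle h\rangle=\{h\}$. Let $T(\mathbf v)$ be the set of seeds $h$ such that Π derives $T(h(\mathbf v))$ from the base facts. Give the fresh variables the corresponding intersections.

The rule clauses hold because the derivable facts are closed under the rules. The difference clauses hold by linearity, and the seed clauses hold by definition. By Lemma 18 the set Goal is empty, so the negative constraints hold too.

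*Soundness.* Let $x\notin\mathcal L$. Choose a constant $\eta>0$ such that, with $\kappa=(24a+4)\eta$,
$$20\eta\le\delta\qquad\text{and}\qquad b\kappa+2\eta\le\tfrac12 .$$
Put $s=1-\eta/(b\nu)$, and suppose that some assignment has value greater than $s$. Call a member of a family *broken* if one of its constraints is violated. In each family, at most an η fraction of the members is broken.

**Claim 4** *If $q$ is large enough, there is a seed $h$ such that:*

(i) *the constraint $\langle h\rangle\not\subseteq\mathrm{Goal}$ is satisfied;*

(ii) *in each seed family, at most a $10\eta$ fraction of the clauses with premise $\langle h\rangle$ is broken;*

(iii) *in each rule family and each difference family, at most a $2\eta$ fraction of every fiber indexes broken clauses.*

PROOF: [Of Claim 4] Choose a seed uniformly at random. Property (i) fails with probability at most η. In a seed family all seeds have equally many clauses, so by Markov's inequality (ii) fails with probability at most 3/10.

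For (iii), let $E\subseteq V^j$ index the broken clauses of a family, where $j\le t$, and fix $\mathbf y\in\mathbb F_q^j$. For now let $h$ be uniform among all linear maps, and put
$$\xi=\mathop{\mathbf E}_{\mathbf v\in V^j}\Big[\mathbf 1_E(\mathbf v)\big(q^j\,\mathbf 1[h(\mathbf v)=\mathbf y]-1\big)\Big].$$
When $h\ne0$, the broken fraction of the fiber of $\mathbf y$ is $|E|/|V|^j+\xi\le\eta+\xi$.

Expand $\xi^2$ as an average over pairs $(\mathbf v,\mathbf v')$. If the $2j$ vectors of a pair are linearly independent, their images under $h$ are independent and uniform, so the term has mean zero. The other pairs form a fraction at most $q^{2j-n}$, and each term has absolute value at most $q^{2j}$. Hence $\mathbf E_h[\xi^2]\le q^{4j-n}$.

Apply Markov's inequality to $\xi^2$, and take a union bound over all $\mathbf y$ and all families. Conditioning on $h\ne0$ at most doubles the probability. So (iii) fails with probability at most $2\nu q^{5t-n}/\eta^2=O(1/q)$. For large $q$, the three failure probabilities sum to less than 1. □

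Fix such a seed $h$, and an element $\omega\in\langle h\rangle\setminus\mathrm{Goal}$. Call a set variable *true* if its set contains ω. An unbroken clause with true premises has a true conclusion.

For $\mathbf y$ over $\mathbb F_q$, the *density* of the fact $T(\mathbf y)$ is the fraction of the $\mathbf v$ in the fiber of $\mathbf y$ for which $T(\mathbf v)$ is true. Call the fact *dense* if its density is at least 1/2.

By (ii), the facts $\mathrm{Zero}(0)$ and $\mathrm{One}(1)$ have density at least $1-10\eta$. If $(v,v')$ is uniform in the fiber of $(y,y')$, then $v'-v$ is uniform in the fiber of $y'-y$. So, by (iii), *every* fact $\mathrm{Eq}(y,y)$ and $\mathrm{Next}(y,y+1)$ has density at least $1-12\eta$. By (ii) again, the fact $\mathrm{Bit}_{c_y}(y)$ is dense for all but at most $20\eta q\le\delta q$ values of $y$.

**Claim 5** *A dense fact has density at least $1-\kappa$.*

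PROOF: [Of Claim 5] This is trivial for nullary facts. Otherwise let $T(\mathbf y)$ have density $1-p\ge1/2$. Choose $\mathbf v$ and $\mathbf v'$ independently and uniformly in the fiber of $\mathbf y$.

With probability at least $p/2$, the variable $T(\mathbf v)$ is true and $T(\mathbf v')$ is not. In that case either the refresh clause for $(\mathbf v,\mathbf v')$ is broken, or one of its Eq premises is not true. This happens with probability at most $2\eta+12a\eta$. Hence $p\le\kappa$. □

Now consider an instantiation over $\mathbb F_q$ of a rule of Π, all of whose premises are dense. Choose a uniformly random clause in the corresponding fiber. The variables inside each atom are distinct, so the arguments of each atom are uniform in their own fiber. By Claim 5 and (iii), the conclusion is true with probability at least $1-b\kappa-2\eta\ge1/2$.

So the dense facts are closed under Π, and they include all base facts except at most $\delta q$ Bit facts. By Lemma 18, Goal is dense, which means that $\omega\in\mathrm{Goal}$. This contradicts the choice of ω. □

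**Corollary 19 (Sequential versus parallel approximation)** *For every $s'>0$ there is a language $\Delta'$ over sets whose satisfiable instances can be solved exactly in polynomial time, while* Gap($\Delta'$, $s'$) *is* P*-complete under* NC *reductions.*

PROOF: Choose $j$ with $s^j\le s'$, and let $\Delta'$ consist of the conjunctions of $j$ constraints from Δ. Satisfiable instances are solved by the algorithm for Δ. For hardness, replace an instance over Δ by all $j$-tuples of its constraints, with product weights. This raises the value of every assignment to the $j$-th power. □

Each negative constraint in the reduction asks for one run of unit propagation. Theorem 16 thus shows that the difficulty described in the introduction is real: many overlapping runs remain P-hard even when a constant fraction of the constraints may be discarded. For tractable finite-domain languages, Theorem 6 is what allows us to avoid performing them.

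## 7 Conclusions

We have classified the finite-domain languages whose satisfiable instances have NC approximation schemes: assuming P ≠ NP, they are exactly the tractable ones. Their P-completeness never survives a constant gap, unless P = NC. Over the domain of sets it does survive, and this separates parallel from sequential approximation under the same assumption P ≠ NC.

Trevisan's question remains open for the satisfiable instances of *intractable* finite-domain languages. There the best sequential ratio is below 1 and is in general unknown. Is there a finite-domain language Γ, and an $s<1$, for which Gap(Γ, $s$) is P-complete? By our results, such a language cannot be tractable unless P = NC.

It is also open how short the symbols in Theorem 16 can be made. Tractable ordering constraints such as $x>\min(y,z)$, whose solutions need only $O(\log N)$ bits per variable, are a natural test case. Finally, the table $F$ is enormous, and it would be useful to have an explicit description of it.
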